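\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{remark}{\indent Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf The Optimal Order of the Measurement Period in Quantum
Sliding Mode Control with Finite-Dimensional Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sliding mode control keeps a quantum system near an eigenstate by measuring it periodically. This paper determines the order of the longest possible measurement period when a $D$-level controller acts unitarily between measurements and is re-prepared at each of them. The plant is a two-level system with a time-varying Hamiltonian uncertainty of size $\epsilon$ that has no direct access to the controller. The allowed probability of failure is a fixed $p_0<1/2$, and the control strength is not limited. We prove that the optimal period is of order $D/\epsilon$. A constant coupling to a maximally mixed controller comes arbitrarily close to $D$ times the period of Dong and Petersen, while every $D$-level controller is defeated in time $O(D/\epsilon)$ by a scalar uncertainty along one axis. For classical randomized controllers with $D$ states the optimal order is only $\sqrt D/\epsilon$, and quantum controllers prepared in a pure state exceed this by at most a logarithmic factor. If the uncertainty may couple the plant to a quantum environment, the logarithm disappears, and the limiting period of our design is optimal within a factor $1+O(p_0)$ among controllers that preserve the sliding mode. The order $D/\epsilon$ also holds for every fixed multi-level plant whose sliding subspace has at most half the dimension of the plant.
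\end{abstract}

\section{INTRODUCTION}\label{Sec1}

Holding a quantum system close to a desired state when its Hamiltonian is uncertain is a basic task of quantum technology. Several resources can be spent on it. Frequent measurements suppress transitions through the quantum Zeno effect \cite{MS}, \cite{FP}. Randomly chosen control pulses have a closely related effect \cite{VK}, \cite{HBY}. In coherent feedback, the controller is a second quantum system that interacts with the plant without being measured \cite{Lloyd}, \cite{JNP}. How much such a controller gains over a classical one is a recurring question in quantum control \cite{JWW}, \cite{BJ}.

Dong and Petersen \cite{DP09}, \cite{DP12} treated the robustness problem by sliding mode control. A two-level system is driven to an eigenstate and then measured periodically. Since measurements are costly, the aim is to make the period as long as possible while the probability of failure stays below $p_0$ for all uncertainties of size $\epsilon$. They obtained the period
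\begin{equation}\label{T1}
T^{(1)}=\frac{\arccos(1-2p_0)}{\epsilon},
\end{equation}
and a longer one for single-axis uncertainties and small $p_0$. Later work treated further cases and added decoherence \cite{DPnotes}, \cite{DPR}. These results analyze particular schemes. They do not say how long the period can be made by the best use of the time between measurements. Other recent limits on robust control concern different questions, such as a guaranteed fidelity for a given gate design \cite{KLR} or the time needed to cancel quasi-static noise to first order \cite{ZD}. We know of no earlier upper bound on the measurement period that holds for all controllers of a given dimension.

In this paper we allow an arbitrary $D$-level controller, with any initial state and any time-dependent coupling to the plant, of any strength. The controller is re-prepared only when the plant is measured. The uncertainty acts on the plant and may be chosen with full knowledge of the design, but not of any random value stored in the controller. For a two-level plant and a fixed $p_0<1/2$, we prove the following.
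\begin{enumerate}
\item The optimal measurement period is of order $D/\epsilon$. Every period below $DT^{(1)}$ is attained by a time-independent coupling to a maximally mixed controller. Hence no finite controller removes the need for measurement, but each added controller qubit doubles the period of the design.
\item For classical controllers, which choose at random among $D$ control laws, the optimal order is $\sqrt D/\epsilon$. A coherent controller therefore has a quadratic advantage over all classical controllers of the same size.
\item This advantage requires a mixed controller. With a pure initial state, the period is at most of order $\sqrt D\ln(2D)/\epsilon$.
\item If the uncertainty may couple the plant to a quantum environment, the optimal order for controller states of rank $R$ is $\sqrt{DR}/\epsilon$. For controllers that preserve the sliding mode, we also determine the constant up to a factor $1+O(p_0)$.
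\end{enumerate}
The first statement also holds for a fixed multi-level plant with a sliding subspace of at most half its dimension.

Several ideas come from earlier work. Boes, Wilming, Gallego and Eisert \cite{BWGE} showed that a maximally mixed $D$-level system can replace $D^2$ classical random values in implementing a dephasing channel. Their problem has no disturbance, but the quadratic gain in our design has the same algebraic origin. The averaging step in the analysis of the design resembles the optimality proofs for quantum search \cite{BBBV}, \cite{FG}. Entropy growth is a known obstruction to operating without fresh ancillas under Markovian noise \cite{ABIN}, \cite{BGH}.

The main difficulty is the upper bound. A deterministic uncertainty acts unitarily and produces no entropy, and the relevant times are far too long for perturbation theory. We use Liouville's formula on the unitary group to show that a bounded signal can do nearly as much damage as weak white noise, with an error that does not grow with time. Deterministic control problems have been linked to second-order equations before \cite{KS}. What we need here is a bound that is explicit in the amplitude and in the dimension.

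Section \ref{Sec2} describes the model and the problem. Section \ref{Sec3} gives the controller, the main theorems and an example. The theorems are proved in Section \ref{Sec4}, and Section \ref{Sec5} contains concluding remarks.

\section{Sliding modes and problem formulation}\label{Sec2}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms of a matrix, and $S(\rho)=-\tr(\rho\ln\rho)$ for the entropy. We set $\hbar=1$ and omit identity factors in tensor products.

\subsection{Quantum Control Model}

The plant has $d$ levels and a free Hamiltonian $H_0$. A \emph{$D$-level controller} consists of a density matrix $\omega$ on $\mathbf C^D$ and a piecewise continuous family of unitaries $U_0(t)$ on $\mathbf C^d\otimes\mathbf C^D$ with $U_0(0)=I$. The controller starts in the state $\omega$, uncorrelated with the plant and its environment. The family $U_0(t)$ is the joint propagator in the absence of uncertainties, and it includes the effect of $H_0$. This covers arbitrary control Hamiltonians as well as instantaneous gates. We write $R=\rank\omega$ and $n=dD$.

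A controller is \emph{classical} if, in some orthonormal basis,
\begin{equation}\label{classical}
\omega=\sum_{k}\omega_k|k\rangle\langle k|,\qquad
U_0(t)=\sum_{k}U^{(k)}(t)\otimes|k\rangle\langle k| .
\end{equation}
Such a controller draws one of $D$ open-loop control laws at random. All random numbers used during one period count toward $D$.

\subsection{Sliding Modes}

The sliding mode is the range of a nonzero projector $\Pi$ that commutes with $H_0$. Put $\Pi^\perp=I-\Pi$. For a given $p_0\in(0,\frac12)$, the sliding mode domain is the set of plant states
\begin{equation}
\mathcal S=\{\rho:\ \tr(\Pi^\perp\rho)\le p_0\}.
\end{equation}
If $\rho_P(t)$ is the reduced state of the plant, then $p(t)=\tr(\Pi^\perp\rho_P(t))$ is the probability of failure of a measurement made at time $t$. By the \emph{two-level plant} we mean the case studied in \cite{DP12}, where $d=2$, $H_0=\frac12\sigma_z$ and $\Pi=|0\rangle\langle0|$. A controller is \emph{mode-preserving} if $U_0(t)$ commutes with $\Pi$ for all $t$.

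\subsection{Problem Formulation}

An uncertainty is a measurable Hermitian function $H_\Delta(t)$ with
\begin{equation}
\|H_\Delta(t)\|\le\epsilon/2,\qquad \epsilon>0 .
\end{equation}
A \emph{classical uncertainty} acts on the plant alone. For the two-level plant this is, apart from a multiple of the identity, the class $\frac12(\epsilon_x\sigma_x+\epsilon_y\sigma_y+\epsilon_z\sigma_z)$ with $\epsilon_x^2+\epsilon_y^2+\epsilon_z^2\le\epsilon^2$ used in \cite{DP12}. A \emph{quantum uncertainty} acts on the plant and on a finite-dimensional environment, whose dimension and initial state are arbitrary. A Hamiltonian of the environment alone can be absorbed into the time dependence of $H_\Delta$. In both cases the total propagator is $U_0(t)U(t)$, where
\begin{equation}\label{interaction}
\dot U=-iU_0^\dagger(t)H_\Delta(t)U_0(t)\,U,\qquad U(0)=I .
\end{equation}

For a given controller, let $T_c$ be the supremum of the times $T$ such that $\rho_P(t)\in\mathcal S$ for all $t\in[0,T]$, all initial plant states in the sliding mode and all classical uncertainties. Define $T_q$ in the same way for quantum uncertainties, so that $T_q\le T_c$. As in \cite{DP12}, the plant must stay in the domain throughout the period. A requirement at the final time alone could be met by swapping a stored state into the plant at the last moment.

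The problem is to find the suprema $T_c^*(D)$ and $T_q^*(D)$ of these periods over all $D$-level controllers, and to compare them with what restricted controllers achieve.

\section{Sliding mode control with finite-dimensional controllers}\label{Sec3}

\subsection{General Method}

Let $\{|a_j\rangle\}$ and $\{|b_k\rangle\}$, $0\le j,k<D$, be orthonormal bases of $\mathbf C^D$ related by the discrete Fourier transform, so that $|\langle a_j|b_k\rangle|^2=1/D$. For $\Omega>0$ put $\tau=2\pi/\Omega$ and
\begin{equation}\label{design}
H_c=\Pi\otimes A+\Pi^\perp\otimes B,\qquad
A=\Omega\sum_j j|a_j\rangle\langle a_j|,\qquad
B=\Omega D\sum_k k|b_k\rangle\langle b_k| .
\end{equation}
The nominal Hamiltonian is $H_0+H_c$, so this controller is mode-preserving. The control scheme has the following steps.
\begin{enumerate}
\item Bring the plant into the sliding mode, for example as in \cite{DP12}.
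\item Prepare the controller in the state $\omega$.
\item Let the plant and the controller evolve for a time $T$.
\item Measure $\{\Pi,\Pi^\perp\}$ on the plant. Return to 2) after the outcome $\Pi$, and to 1) otherwise.
\end{enumerate}
The coupling splits each transition out of the sliding mode into $D^2$ spectral lines. When $\omega=I/D$, all of them carry the same weight, and a bounded uncertainty has to divide its power among them.

\subsection{The Design and the Limits of the Measurement Period}

The first theorem gives the period of this design. It also allows errors in the Hamiltonian of the controller.

\begin{theorem}\label{thm:design}
Consider a $d$-level plant with the controller (\ref{design}) in any state $\omega$, and put $N=D/\|\omega\|$. Let $A$ and $B$ be perturbed by unknown time-varying Hermitian matrices on $\mathbf C^D$ of norm at most $\mu\ge0$. If $T$ is a multiple of $\tau$ and
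\begin{equation}\label{condition}
\frac{\epsilon T}{\sqrt N}+\sqrt{\pi\epsilon(\epsilon+2\mu)\tau T}\le\arccos(1-2p_0),
\end{equation}
then $p(t)\le p_0$ for all $t\in[0,T]$ and all quantum uncertainties. In particular, every period below $\sqrt N\,T^{(1)}$ is attained for sufficiently large $\Omega$. For $\mu=0$, the same conclusion holds with $N=D$ for the classical controller obtained by setting $A=0$ and $\omega=I/D$.
\end{theorem}

A state $\omega$ with $R$ equal nonzero eigenvalues gives $N=DR$. The maximally mixed state thus gives every period below $DT^{(1)}$. Our main result is that no controller improves on this order.

\begin{theorem}\label{thm:main}
Consider a $d$-level plant and a Hermitian plant operator $V_0$ with $\|V_0\|\le1$. Suppose that, for some $b>0$,
\begin{equation}\label{bcond}
\|[V_0,\rho]\|_1\ge2b\qquad\text{for all }\rho\in\mathcal S .
\end{equation}
There is a constant $C(b)$, depending only on $b$, with the following property. For every $D$-level controller and every initial plant state, there is a real function $u$ with $|u(t)|\le\epsilon/2$ such that $H_\Delta(t)=u(t)V_0$ gives $\rho_P(t)\notin\mathcal S$ at some time
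\begin{equation}
t\le C(b)\,dD/\epsilon .
\end{equation}
\end{theorem}

By compactness, (\ref{bcond}) holds for some $b>0$ exactly when no state in $\mathcal S$ commutes with $V_0$. Suppose that $\rank\Pi\le d/2$, and let $E$ be a partial isometry with $E^\dagger E=\Pi$ and $EE^\dagger\le\Pi^\perp$. The operators $V_0=E+E^\dagger$ and $E-E^\dagger$ have norm one, and their commutator is $2(\Pi-EE^\dagger)$. For $\rho\in\mathcal S$ this gives
$$\|[V_0,\rho]\|_1\ge2\tr(\rho(\Pi-EE^\dagger))\ge2(1-2p_0).$$
For the two-level plant we may take $V_0=\sigma_x$. The two theorems now combine as follows.

\begin{corollary}\label{cor}
If $\rank\Pi\le d/2$, and in particular for the two-level plant, then for every $D\ge1$,
\begin{equation}
D\,T^{(1)}\le T_q^*(D)\le T_c^*(D)\le C(1-2p_0)\,\frac{dD}{\epsilon}.
\end{equation}
\end{corollary}

The next two theorems show that classical controllers and pure controllers fall far short of this order.

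\begin{theorem}\label{thm:rank}
For the two-level plant put $b=1-2p_0$. Every $D$-level controller satisfies
\begin{equation}\label{rankbound}
T_c\le\frac{16\sqrt{\ln(48/b)}}{b^{5/2}}\;\frac{\Lambda\sqrt{DR}}{\epsilon},
\qquad \Lambda=\ln(2D)-S(\omega).
\end{equation}
For a mode-preserving controller, $\Lambda$ may be replaced by $\ln2$. For a classical controller, $\Lambda$ may be replaced by $\ln 2$ and $R$ by $1$. These bounds hold even if only uncertainties of the form $u(t)\sigma_x$ are allowed.
\end{theorem}

\begin{theorem}\label{thm:quantum}
For the two-level plant, every mode-preserving $D$-level controller satisfies
\begin{equation}\label{q1}
T_q\le\frac2\epsilon\sqrt{\frac{DRp_0}{1-p_0}} .
\end{equation}
With $c=\sqrt{1-p_0}-\sqrt{p_0}$, every $D$-level controller satisfies
\begin{equation}\label{q2}
T_q\le\frac2\epsilon\left(\frac{2\sqrt{DRp_0}}{c}+\ln\frac{\sqrt{2DR}}{c}\right).
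\end{equation}
For a classical controller, $R$ may be replaced by $1$ in whichever of these bounds applies.
\end{theorem}

\begin{remark}
Table \ref{tab} collects the resulting orders. For fixed $p_0$, a long period $T$ requires $\log_2(\epsilon T)+O(1)$ controller qubits, or $2\log_2(\epsilon T)+O(1)$ classical random bits, and these amounts suffice. The ratio of the right-hand side of (\ref{q1}) to the limiting design period $\sqrt{DR}\,T^{(1)}$ is $\tan\theta/\theta$ with $\theta=\arcsin\sqrt{p_0}$. This ratio is $1+p_0/3+O(p_0^2)$ for all $D$ and $R$.
\end{remark}

\begin{table}[!ht]
\centering
\caption{Order of the optimal period, in units of $1/\epsilon$, for the two-level plant and fixed $p_0<1/2$}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
$D$-level controllers & Classical uncertainties & Quantum uncertainties\\
\hline
All & $D$ & $D$\\
\hline
Classical & $\sqrt D$ & $\sqrt D$\\
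\hline
Mode-preserving, rank $R$ & $\sqrt{DR}$ & $\sqrt{DR}$\\
\hline
Rank $R$ & between $\sqrt{DR}$ and $\sqrt{DR}\ln(2D)$ & $\sqrt{DR}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The design needs strong coupling. For fixed $p_0$ and $\mu=O(\epsilon)$, condition (\ref{condition}) gives a fixed fraction of $DT^{(1)}$ when $\|H_c\|$ is of order $\epsilon D^3$. We do not claim that this strength is optimal. The upper bounds hold at every strength. The constant $C(b)$ supplied by our proof is very large, so Corollary \ref{cor} determines the dependence on $D$ and $\epsilon$, but not the dependence on $p_0$.
\end{remark}

\subsection{An Illustrative Example}

Take the two-level plant with $p_0=0.01$ and $\epsilon=0.02$, as in \cite{DP12}, so that $T^{(1)}\approx10.017$. Let the controller be one unpolarized spin. Then $A=\Omega|1\rangle\langle1|$ and $B=2\Omega|-\rangle\langle-|$, where $|-\rangle=(|0\rangle-|1\rangle)/\sqrt2$. With $\mu=0$ and $\tau=0.018$, condition (\ref{condition}) holds for $T=18$. Stronger coupling gives any period up to $20.03$. By (\ref{q1}), no mode-preserving two-level controller reaches $20.11$ under quantum uncertainties.

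With six unpolarized spins ($D=64$), the design gives any period up to $641$, and (\ref{q1}) is below $644$. By (\ref{q2}), no classical controller with $64$ states and no six-qubit controller in a pure state reaches $433$ under quantum uncertainties. If such a controller is also mode-preserving, it does not reach $81$.

\section{Proof of Theorems}\label{Sec4}

Theorem \ref{thm:design} follows from an average over one cycle of the coupling. The upper bounds for classical uncertainties take three steps: (I) compare bounded uncertainties with white noise (Lemma \ref{lem:volume}); (II) bound the entropy that white noise can produce, which proves Theorem \ref{thm:rank}; (III) apply the comparison separately to different parts of the spectrum of the state, which proves Theorem \ref{thm:main}. For this reason Theorem \ref{thm:rank} is proved before Theorem \ref{thm:main}. Theorem \ref{thm:quantum} is proved last, by constructing an environment that steadily entangles itself with the plant and the controller.

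\subsection{Proof of Theorem \ref{thm:design}}

\begin{IEEEproof}
Let
$$W(s)=e^{iBs}e^{-iAs}=\sum_{j,k}e^{i(Dk-j)\Omega s}\langle b_k|a_j\rangle\,|b_k\rangle\langle a_j| .$$
The $D^2$ integers $Dk-j$ are distinct. Hence, for every matrix $X$,
\begin{equation}\label{twirl}
\frac1\tau\int_0^\tau W(s)XW^\dagger(s)\,ds=\frac{\tr X}{D}\,I .
\end{equation}

Denote the perturbations of $A$ and $B$ by $E_0(t)$ and $E_1(t)$. Since $H_0$ commutes with the perturbed coupling, we remove it by a change of frame, which leaves $\|H_\Delta\|$ and $p(t)$ unchanged. Purify $\omega$ by a vector $\Phi(0)$ of the controller and a reference system, and let $i\dot\Phi=(A+E_0(t))\Phi$. The reduced state of $\Phi(t)$ on the reference has norm $\|\omega\|$, so (\ref{twirl}) gives
\begin{equation}\label{frame}
\frac1\tau\int_0^\tau W(s)|\Phi(t)\rangle\langle\Phi(t)|W^\dagger(s)\,ds\le\frac IN .
\end{equation}

After enlarging the environment, we may assume that the total state is a unit vector $\Psi(t)$. Define
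$$P(t)=\Pi\otimes|\Phi(t)\rangle\langle\Phi(t)|,\qquad x(t)=1-\langle\Psi(t)|P(t)|\Psi(t)\rangle .$$
Then $x(0)=0$ and $p(t)\le x(t)$. Let $\xi(t)=\langle\Phi(t)|\Psi(t)\rangle$, a vector of the plant and the environment, and put $y(t)=\|\Pi^\perp\xi(t)\|\le1$. The projector $P(t)$ is transported by the perturbed coupling, so only $H_\Delta$ changes $x$:
\begin{equation}\label{xdot}
|\dot x|=|\langle\xi|[H_\Delta,\Pi]|\xi\rangle|\le\epsilon\sqrt{1-x}\;y .
\end{equation}
In particular, $\sqrt{1-x}$ has Lipschitz constant at most $\epsilon/2$.

Fix $t_0$, write $x_0=x(t_0)$, and let $t=t_0+s$ with $0\le s\le\tau$. Duhamel's formula gives
$$\|\Psi(t)-e^{-iH_cs}\Psi(t_0)\|\le(\epsilon/2+\mu)s,\qquad
\|\Phi(t)-e^{-iAs}\Phi(t_0)\|\le\mu s .$$
Therefore $y(t)\le\tilde y(s)+(\epsilon/2+2\mu)s$, where $\tilde y(s)=\|\langle\Phi(t_0)|W^\dagger(s)\Pi^\perp|\Psi(t_0)\rangle\|$. Substituting in (\ref{xdot}), we obtain
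$$|\dot x(t)|\le\epsilon\sqrt{1-x_0}\;\tilde y(s)+\epsilon(\epsilon+2\mu)s .$$
By (\ref{frame}), the mean of $\tilde y^2$ over $[0,\tau]$ is at most $p(t_0)/N\le x_0/N$. Put $h=\epsilon\tau/\sqrt N$ and $\zeta=\epsilon(\epsilon+2\mu)\tau^2$. Integration and the Cauchy--Schwarz inequality give $x(t)\le x_0+h\sqrt{x_0(1-x_0)}+\zeta/2$. In terms of $\alpha=\arccos(1-2x)$, this reads
\begin{equation}\label{recursion}
\cos\alpha(t)\ge\cos\alpha(t_0)-h\sin\alpha(t_0)-\zeta .
\end{equation}

Let $\beta_k=kh+\sqrt{\pi\zeta k}$. Condition (\ref{condition}) says that $\beta_{T/\tau}\le\arccos(1-2p_0)<\pi/2$. We show by induction that $\alpha\le\beta_k$ on $[0,k\tau]$ for $k\le T/\tau$. This is clear for $k=0$. For the induction step, take $t_0=k\tau$. The cosine is concave on $[0,\pi/2]$, and $\cos v-\cos w\ge(w^2-v^2)/\pi$ for $0\le v\le w\le\pi/2$. Hence
$$\cos\alpha(t_0)-h\sin\alpha(t_0)\ge\cos(\beta_k+h)
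\ge\cos\beta_{k+1}+\frac{\beta_{k+1}^2-(\beta_k+h)^2}{\pi}\ge\cos\beta_{k+1}+\zeta .$$
Together with (\ref{recursion}), this completes the induction. Thus $p(t)\le x(t)\le p_0$ on $[0,T]$.

Finally, let $A=0$ and $\mu=0$. The evolution is then block diagonal in the basis $\{|b_k\rangle\}$, so $\omega=I/D$ and $\omega=|a_0\rangle\langle a_0|$ give the same $p(t)$. For the second state we have $\Phi(t)=|a_0\rangle$, and the mean of $e^{iBs}|a_0\rangle\langle a_0|e^{-iBs}$ over $[0,\tau]$ is $I/D$. Thus (\ref{frame}) holds with $N=D$, and the rest of the proof is unchanged.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:rank}}

For $H_\Delta=u(t)V_0$, equation (\ref{interaction}) becomes
\begin{equation}\label{bilinear}
\dot U=-iu(t)V(t)U,\qquad |u(t)|\le\epsilon/2,
\end{equation}
on the group $\mathrm U(n)$. Here $V(t)=U_0^\dagger(t)V_0U_0(t)$ is piecewise continuous and $\|V(t)\|\le1$. For a function $f$ on $\mathrm U(n)$, define
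$$(L_tf)(U)=\frac{d}{ds}f(e^{-isV(t)}U)\Big|_{s=0}.$$
If $u$ were white noise of intensity $2\gamma$, the generator of the resulting diffusion would be $\gamma L_t^2$. The next lemma shows that a bounded $u$ can reproduce the corresponding growth of a test function, up to an error that is independent of the length of the interval.

\begin{lemma}\label{lem:volume}
Let $X$ be a Hermitian matrix of rank $r$, and let $G(t)$ be Hermitian, continuous and piecewise continuously differentiable on $[t_0,t_1]$. Put $f(t,U)=\tr(G(t)UXU^\dagger)$, and suppose that $L_t^2f\le K$ for all $t$ and $U$, where $K>0$. Then, for all $\gamma>0$ and $0<\delta\le1$, there are a function $u$ and a unitary solution $U(t)$ of (\ref{bilinear}) such that
\begin{equation}\label{ito}
f(t,U(t))\Big|_{t_0}^{t_1}\ge\int_{t_0}^{t_1}(\partial_tf+\gamma L_t^2f)(t,U(t))\,dt-\frac{8K\gamma^2nr}{\epsilon^2}\ln\frac3\delta .
\end{equation}
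Moreover, the solution $\tilde U$ with the same $u$ and with $\tilde U(t_0)=I$ satisfies
\begin{equation}\label{shadow}
\|U(t)XU^\dagger(t)-\tilde U(t)X\tilde U^\dagger(t)\|_q\le2\delta\|X\|_q,\qquad q=1,2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $P$ be the projector onto the range of $X$, and let
$$\mathcal B=\{U\in\mathrm U(n):\|(U-I)P\|\le\delta\}.$$
The matrices $UP$ lie in the unit ball of a real normed space of dimension $2nr$. By comparing volumes, a family of them at mutual distances greater than $\delta$ has at most $(1+2/\delta)^{2nr}$ members. If $\{U_iP\}$ is a maximal such family, the sets $U_i\mathcal B$ cover $\mathrm U(n)$. The normalized Haar measure therefore satisfies
\begin{equation}\label{volume}
\mathrm{vol}(\mathcal B)\ge(\delta/3)^{2nr}.
\end{equation}

Put $a=\epsilon/2$ and $\lambda=a/(\gamma K)$. In (\ref{bilinear}) use the feedback
$$u(t,U)=a\chi,\qquad \chi=\tanh(\lambda L_tf).$$
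It is smooth in $U$, so it generates a flow of diffeomorphisms of $\mathrm U(n)$. The vector field $-iV(t)U$ generates left translations and has zero divergence. The closed-loop vector field thus has divergence $L_tu$. By Liouville's formula, the image of $\mathcal B$ at time $t_1$ has measure
$$\int_{\mathcal B}\exp\Big(\int_{t_0}^{t_1}(L_tu)(t,U(t))\,dt\Big)\,d\,\mathrm{vol}(U(t_0)).$$
This measure is at most $1$. By (\ref{volume}), some solution that starts in $\mathcal B$ satisfies
\begin{equation}\label{divergence}
\int_{t_0}^{t_1}L_tu\,dt\le2nr\ln(3/\delta).
\end{equation}

Since $\tanh'=1-\tanh^2$ and $v\tanh v\ge\tanh^2v$, we have
$$L_tu=a\lambda(1-\chi^2)L_t^2f\ge a\lambda L_t^2f-a\lambda K\chi^2,\qquad
u\,L_tf\ge\frac a\lambda\chi^2 .$$
Eliminating $\chi^2$ gives
$$u\,L_tf\ge\gamma L_t^2f-\frac{K\gamma^2}{a^2}L_tu .$$
Along the chosen solution, $\frac d{dt}f=\partial_tf+uL_tf$. Integrating and using (\ref{divergence}) proves (\ref{ito}).

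Now regard $u(t,U(t))$ as a function of time alone. The solution that starts from $I$ is $\tilde U(t)=U(t)U^\dagger(t_0)$. The left-hand side of (\ref{shadow}) equals $\|U(t_0)XU^\dagger(t_0)-X\|_q$, which is at most $2\|(U(t_0)-I)PX\|_q\le2\delta\|X\|_q$.
\end{IEEEproof}

For the two-level plant we take $V_0=\sigma_x$, and we write $Q(t)=U_0^\dagger(t)\Pi^\perp U_0(t)$ and $Z(t)=I-2Q(t)$. At every time,
\begin{equation}\label{pauli}
V^2=I,\qquad VZV=-Z .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:rank}]
Let $T>0$, and suppose that $p(t)\le p_0$ on $[0,T]$ for every uncertainty $u(t)\sigma_x$. Put $\rho_0=\Pi\otimes\omega$. Consider the auxiliary master equation
\begin{equation}\label{lindblad}
\dot\rho_\gamma=-\gamma[V,[V,\rho_\gamma]]=2\gamma(V\rho_\gamma V-\rho_\gamma),\qquad\rho_\gamma(0)=\rho_0 .
\end{equation}
Let $p_\gamma(t)=\tr(Q(t)\rho_\gamma(t))$, and let $\bar p_\gamma$ be its mean over $[0,T]$. We first show that $\bar p_\gamma$ cannot be much larger than $p_0$.

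Define $G$ by $\dot G=\gamma[V,[V,G]]-Q/T$ and $G(T)=0$. Along any solution $\rho$ of the master equation, $\frac d{dt}\tr(G\rho)=-\tr(Q\rho)/T$. Since that equation maps states to states, it follows that $0\le G(t)\le I$ and $\tr(G(0)\rho_0)=\bar p_\gamma$. For $f=\tr(GU\rho_0U^\dagger)$ we have
$$L_t^2f=2\tr\big((VGV-G)U\rho_0U^\dagger\big)\le2,\qquad
\partial_tf+\gamma L_t^2f=-\frac1T\tr(QU\rho_0U^\dagger).$$
Apply Lemma \ref{lem:volume} on $[0,T]$ with $K=2$, $n=2D$ and $r=R$. By (\ref{shadow}) with $q=1$, the resulting solution satisfies $f(0,U(0))\ge\bar p_\gamma-\delta$ and $\tr(QU\rho_0U^\dagger)\le p_0+\delta$. Then (\ref{ito}) gives
$$\bar p_\gamma\le p_0+2\delta+\frac{32\gamma^2DR}{\epsilon^2}\ln\frac3\delta .$$
We choose
\begin{equation}\label{gamma}
\delta=\frac b{16},\qquad\gamma=\frac{\epsilon\sqrt b}{16\sqrt{DR\ln(48/b)}} .
\end{equation}
Then $\bar p_\gamma\le p_0+b/4$, that is, $1-2\bar p_\gamma\ge b/2$.

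Next we estimate the entropy produced by (\ref{lindblad}). For a positive definite solution, $\frac d{dt}S(\rho_\gamma)$ is $2\gamma$ times the relative entropy of $V\rho_\gamma V$ with respect to $\rho_\gamma$. Pinsker's inequality states that $\tr\rho(\ln\rho-\ln\rho')\ge\frac12\|\rho-\rho'\|_1^2$ for states $\rho,\rho'$ (see \cite{Watrous}). Together with (\ref{pauli}), it gives
$$\frac d{dt}S(\rho_\gamma)\ge\gamma\|\rho_\gamma-V\rho_\gamma V\|_1^2\ge4\gamma(1-2p_\gamma)^2 .$$
The integrated inequality extends to singular initial states by continuity. Hence
\begin{equation}\label{entropy}
\gamma Tb^2\le4\gamma\int_0^T(1-2p_\gamma)^2dt\le S(\rho_\gamma(T))-S(\omega)\le\ln(2D)-S(\omega),
\end{equation}
where the first step uses Jensen's inequality. With (\ref{gamma}), this proves (\ref{rankbound}).

For a mode-preserving controller, $Z$ is constant and $1-2p_\gamma=e^{-4\gamma t}$. The second expression in (\ref{entropy}) is then at most $\frac12<\ln2$.

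For a classical controller (\ref{classical}), replacing $\omega$ by the pure state $\sum_k\sqrt{\omega_k}|k\rangle$ changes neither $p(t)$ nor $p_\gamma(t)$. We may therefore take $R=1$ in (\ref{gamma}). In (\ref{entropy}) we use the original $\omega$. Then $\rho_\gamma(T)=\sum_k\omega_k\rho^{(k)}\otimes|k\rangle\langle k|$ with two-level states $\rho^{(k)}$, so $S(\rho_\gamma(T))-S(\omega)\le\ln2$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

For a general $\omega$, the preceding argument loses a factor $\ln(2D)$. To avoid this loss, we use the fact that a state has few large eigenvalues. By Lemma \ref{lem:volume}, the corresponding part of the state can be moved on a shorter time scale.

For an interval $J=[t_0,t_1]$, let $\mathcal U(J)$ be the set of values $U(t_1)$ of solutions of (\ref{bilinear}) with $U(t_0)=I$. For a state $\rho$, let $\mathcal R(\rho,J)$ be the closed convex hull of $\{U\rho U^\dagger:U\in\mathcal U(J)\}$. Both sets increase with $t_1$, because $u=0$ is allowed. Concatenation of signals shows that
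\begin{equation}\label{concat}
\rho'\in\mathcal R(\rho,[t_0,t_1])\quad\Longrightarrow\quad
\mathcal R(\rho',[t_1,t_2])\subset\mathcal R(\rho,[t_0,t_2]).
\end{equation}
We write $\langle\cdot\rangle_J$ for the time average over $J$. The following lemma says that a matrix which cannot be moved must nearly commute with $V(t)$ on average.

\begin{lemma}\label{lem:stuck}
Let $J$ have length $\ell$, and let $X$ be Hermitian with $\rank X\le r$ and $\|X\|_2\le1$. Suppose that $\|UXU^\dagger-X\|_2\le\Delta$ for all $U\in\mathcal U(J)$. Then, for $0<\delta\le1$,
\begin{equation}
\big\langle\|[V(t),X]\|_2\big\rangle_J\le3\Delta+5\delta+\frac{8\sqrt{nr\ln(3/\delta)}}{\epsilon\ell}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $G=-X$, so that $f(U)=\frac12\|UXU^\dagger-X\|_2^2-\|X\|_2^2$ and
$$L_t^2f=\tr\big([V,X]^\dagger[V,UXU^\dagger]\big)\le4 .$$
Apply Lemma \ref{lem:volume} with $K=4$ and $\gamma=1/\ell$. By (\ref{shadow}), the resulting solution satisfies $\|UXU^\dagger-X\|_2\le\Delta'$ throughout $J$, where $\Delta'=\Delta+2\delta$. Hence (\ref{ito}) gives
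$$\langle L_t^2f\rangle_J\le\frac{\Delta'^2}2+\frac{32nr\ln(3/\delta)}{\epsilon^2\ell^2}.$$
With $\kappa(t)=\|[V(t),X]\|_2$, we also have $L_t^2f\ge\kappa^2-2\Delta'\kappa\ge\frac12\kappa^2-2\Delta'^2$ along this solution. Thus $\langle\kappa^2\rangle_J\le5\Delta'^2+64nr\ln(3/\delta)/(\epsilon\ell)^2$. The claim follows from $\langle\kappa\rangle_J\le\langle\kappa^2\rangle_J^{1/2}$.
\end{IEEEproof}

For $s\ge1/\sqrt n$, define a truncated entropy by
\begin{equation}\label{phi}
F_s(\rho)=\tr\phi_s(\rho),\qquad
\phi_s(x)=\begin{cases}x-x\ln(x/s^2),&0\le x\le s^2,\\ s^2,&x\ge s^2.\end{cases}
\end{equation}
The function $\phi_s$ is nonnegative and concave. Therefore $F_s$ is concave and unitarily invariant, and
\begin{equation}\label{range}
0\le F_s(\rho)\le n\phi_s(1/n)=1+\ln(ns^2).
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $g(x)=(\min\{\sqrt x,s\}-s')_+$, where $0\le s'\le s$. Suppose that $F_s(\rho')\le F_s(\rho)+\nu$ for all $\rho'\in\mathcal R(\rho,J)$. Then $\|g(\rho')-g(\rho)\|_2\le2\sqrt\nu$ for all $\rho'\in\mathcal R(\rho,J)$.
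\end{lemma}

\begin{IEEEproof}
The midpoint $\bar\rho=(\rho+\rho')/2$ belongs to $\mathcal R(\rho,J)$. We work on its support, which contains the supports of $\rho$ and $\rho'$. The Appendix shows that, for $x\ge0$ and $y>0$,
\begin{equation}\label{scalar}
\phi_s(y)+\phi_s'(y)(x-y)-\phi_s(x)\ge(g(x)-g(y))^2 .
\end{equation}
Let $x$ and $y$ run over the eigenvalues of $\rho$ and $\bar\rho$. Multiply (\ref{scalar}) by the squared overlap of the corresponding eigenvectors and sum, as in the proof of Klein's inequality. This gives
$$F_s(\bar\rho)+\tr\big(\phi_s'(\bar\rho)(\rho-\bar\rho)\big)-F_s(\rho)\ge\|g(\rho)-g(\bar\rho)\|_2^2 .$$
The same inequality holds with $\rho'$ in place of $\rho$. When the two are averaged, the linear terms cancel, and the triangle inequality yields
$$F_s(\bar\rho)-\tfrac12\big(F_s(\rho)+F_s(\rho')\big)\ge\tfrac14\|g(\rho)-g(\rho')\|_2^2 .$$
Concavity and unitary invariance give $F_s(\rho')\ge F_s(\rho)$, so the left-hand side is at most $\nu$.
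\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Condition (\ref{bcond}) implies $b\le1$. For $k\ge0$ put
$$\eta_k=\frac b{2(k+1)^2},\qquad M_k=\left\lceil\frac{900\,(1+2(k+1)^2)}{\eta_k^2}\right\rceil,$$
and define
\begin{equation}\label{constant}
C(b)=\sup_{k\ge0}\ \frac{24}{\eta_k}\,e^{-k^2}M_0M_1\cdots M_k\sqrt{\ln(45/\eta_k)} .
\end{equation}
The supremum is finite because $\ln(M_0\cdots M_k)=O(k\ln k)$. Let $T=C(b)n/\epsilon$, $\ell_0=T$ and $\ell_{k+1}=\ell_k/M_k$. Let $s_0=0$ and $s_k=e^{k^2}/\sqrt n$ for $k\ge1$, and put
$$h_k(x)=(\sqrt x-s_k)_+,\qquad g_k(x)=h_k(x)-h_{k+1}(x)=(\min\{\sqrt x,s_{k+1}\}-s_k)_+ .$$
For $k\ge1$, a state has at most $1/s_k^2$ eigenvalues above $s_k^2$. Hence, for every state $\rho$ and every $k\ge0$,
\begin{equation}\label{bands}
\rank g_k(\rho)\le ne^{-2k^2},\qquad\|g_k(\rho)\|_2\le1 .
\end{equation}

We prove the following claim by downward induction on $k$. \emph{For every interval $J=[t_0,t_0+\ell_k]$ and every state $\rho$, there is a piecewise constant family $\rho_t\in\mathcal R(\rho,[t_0,t])$, $t\in J$, such that}
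\begin{equation}\label{claim}
\big\langle\|[V(t),h_k(\rho_t)]\|_2\big\rangle_J\le\sum_{i\ge k}\eta_i .
\end{equation}

If $s_k\ge1$, then $h_k$ vanishes on all states and we take $\rho_t=\rho$. Assume that the claim holds for $k+1$. Divide $J$ into $M_k$ consecutive intervals $J_j$, $0\le j<M_k$, of length $\ell_{k+1}$. Write $F=F_{s_{k+1}}$. Put $\rho^{(0)}=\rho$, let $\rho^{(j+1)}$ maximize $F$ on the compact set $\mathcal R(\rho^{(j)},J_j)$, and let $\nu_j=F(\rho^{(j+1)})-F(\rho^{(j)})\ge0$. By (\ref{range}), $\sum_j\nu_j\le1+2(k+1)^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{gains}
\frac1{M_k}\sum_j\sqrt{\nu_j}\le\frac{\eta_k}{30}.
\end{equation}

On $J_j$, let $\rho_t$ be the family given by the claim for $k+1$ with initial state $\rho^{(j)}$. By (\ref{concat}), $\rho_t\in\mathcal R(\rho,[t_0,t])$. Put $X_j=g_k(\rho^{(j)})$. Lemma \ref{lem:entropy}, applied to $\rho_t$ and to $U\rho^{(j)}U^\dagger$, gives
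$$\|g_k(\rho_t)-X_j\|_2\le2\sqrt{\nu_j}\quad(t\in J_j),\qquad
\|UX_jU^\dagger-X_j\|_2\le2\sqrt{\nu_j}\quad(U\in\mathcal U(J_j)).$$
The first bound gives $\|[V(t),g_k(\rho_t)]\|_2\le\|[V(t),X_j]\|_2+4\sqrt{\nu_j}$. The second, together with (\ref{bands}), lets us apply Lemma \ref{lem:stuck} to $X_j$ with $\delta=\eta_k/15$. We obtain
$$\big\langle\|[V(t),g_k(\rho_t)]\|_2\big\rangle_{J_j}
\le10\sqrt{\nu_j}+\frac{\eta_k}3+\frac{8ne^{-k^2}\sqrt{\ln(45/\eta_k)}}{\epsilon\ell_{k+1}} .$$
The last term is at most $\eta_k/3$ by (\ref{constant}). Averaging over $j$ and using (\ref{gains}), we find that $\langle\|[V(t),g_k(\rho_t)]\|_2\rangle_J\le\eta_k$. Since $h_k=g_k+h_{k+1}$, this proves (\ref{claim}) for $k$.

Now take $k=0$ and $J=[0,T]$, and let $\rho$ be the initial state of the plant and the controller. We have $h_0(x)=\sqrt x$ and $\sum_i\eta_i=\pi^2b/12<b$. Hence there are $t\le T$ and $\rho_t\in\mathcal R(\rho,[0,t])$ with $\|[V(t),\sqrt{\rho_t}]\|_2<b$. Let $\rho_P$ be the reduced state of $U_0(t)\rho_tU_0^\dagger(t)$ on the plant. The partial trace does not increase the trace norm, and $[V,\rho_t]=[V,\sqrt{\rho_t}]\sqrt{\rho_t}+\sqrt{\rho_t}[V,\sqrt{\rho_t}]$. Therefore
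$$\|[V_0,\rho_P]\|_1\le\|[V(t),\rho_t]\|_1\le2\|[V(t),\sqrt{\rho_t}]\|_2<2b .$$
By (\ref{bcond}), $\rho_P\notin\mathcal S$. But $\rho_P$ lies in the closed convex hull of the plant states produced at time $t$ by the uncertainties $u(\cdot)V_0$. Since $\mathcal S$ is closed and convex, one of those states lies outside $\mathcal S$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:quantum}}

\begin{IEEEproof}
Purify $\omega$ with an $R$-level reference system. The controller and the reference together have dimension $m=DR$. Fix $0<T<T_q$ and divide $[0,T]$ into steps of length $h$. The environment starts in a pure state, and we define $H_\Delta$ one step at a time, in the frame of (\ref{interaction}). We regard a joint vector as a matrix whose columns are indexed by the environment. An operator $Y$ on the environment then acts as right multiplication by $Y^T$. Within a step the joint vector moves by at most $\epsilon h/2$, so the constants in the $O(h^2)$ terms below depend only on $\epsilon$, $m$ and $p_0$.

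Suppose first that the controller is mode-preserving. Then $U_0^\dagger(t)|1\rangle\langle0|U_0(t)=|1\rangle\langle0|\otimes W(t)$ with $W(t)$ unitary. Take an $m$-level environment, and write the joint vector as $|0\rangle\Psi_0+|1\rangle\Psi_1$ with $m\times m$ matrices $\Psi_0,\Psi_1$. For a unitary $Y(t)$, the uncertainty
$$H_\Delta=\tfrac\epsilon2\big(|1\rangle\langle0|\otimes Y+|0\rangle\langle1|\otimes Y^\dagger\big)$$
has norm $\epsilon/2$ and gives $\dot\Psi_1=-\frac{i\epsilon}2W\Psi_0Y^T$.

At the start $t_0$ of a step, choose unitaries $\Theta_0,\Theta_1$ with $\tr(\Theta_j^\dagger\Psi_j(t_0))=\|\Psi_j(t_0)\|_1$. During the step use $Y^T(t)=i\Theta_0^\dagger W^\dagger(t)\Theta_1$. Then $\frac d{dt}\tr(\Theta_1^\dagger\Psi_1)=\frac\epsilon2\tr(\Theta_0^\dagger\Psi_0)$, and therefore
$$\|\Psi_1(t_0+h)\|_1\ge\|\Psi_1(t_0)\|_1+\frac{\epsilon h}2\|\Psi_0(t_0)\|_1-O(h^2).$$
Since $T<T_q$, we have $\|\Psi_0\|_1\ge\|\Psi_0\|_2\ge\sqrt{1-p_0}$ and $\|\Psi_1\|_1\le\sqrt m\|\Psi_1\|_2\le\sqrt{mp_0}$ on $[0,T]$. Summing over the steps and letting $h\to0$ gives $\frac{\epsilon T}2\sqrt{1-p_0}\le\sqrt{mp_0}$. This proves (\ref{q1}).

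For a general controller, take a $2m$-level environment and $H_\Delta=\frac\epsilon2\sigma_x\otimes Y$, with $Y$ Hermitian and $\|Y\|\le1$. The joint vector is a $2m\times2m$ matrix $\Psi$, and $\dot\Psi=-\frac{i\epsilon}2V\Psi Y^T$. Put $y=\|\Psi\|_1$, so that $y(0)=1\le y\le\sqrt{2m}$. At the start of a step write $\Psi(t_0)=\sqrt\rho\,\Theta$, with $\rho$ a state and $\Theta$ unitary. During the step use $Y^T(t)=\Theta^\dagger\sgn(-i[V(t),\sqrt\rho])\Theta$. Since $y\ge\mathrm{Re}\tr(\Theta^\dagger\Psi)$, with equality at $t_0$, we obtain
\begin{equation}\label{growth}
y(t_0+h)\ge y(t_0)+\frac\epsilon4\int_{t_0}^{t_0+h}\|[V(t),\sqrt\rho]\|_1\,dt-O(h^2).
\end{equation}

The uncertainty could also have been switched off at $t_0$. Hence $\tr(Q(t)\rho)\le p_0$ for all $t$ in the step. The integrand in (\ref{growth}) equals $\|X\|_1$, where $X=\sqrt\rho-V\sqrt\rho V$, and we bound it in two ways. By (\ref{pauli}) and the triangle inequality, both $\|QX\|_2$ and $\|(I-Q)X\|_2$ are at least $c$. As $X$ is Hermitian and traceless,
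$$\|X\|_1\ge\sqrt2\,\|X\|_2\ge2c .$$
Also, $Q$ has rank $m$, so $\tr(Q\sqrt\rho)\le\sqrt{mp_0}$. With $y_*=2\sqrt{mp_0}$, this gives
$$\|X\|_1\ge\tr(ZX)=2\tr(Z\sqrt\rho)\ge2(y(t_0)-y_*).$$

Define $\Gamma(y)=\int_1^ydv/\max\{c,v-y_*\}$. This function is increasing and has a Lipschitz derivative. By (\ref{growth}), each step increases $\Gamma(y)$ by at least $\epsilon h/2-O(h^2)$. Letting $h\to0$, we find
$$\frac{\epsilon T}2\le\Gamma(\sqrt{2m})\le\int_c^{y_*+c}\frac{dv}c+\int_{y_*+c}^{y_*+\sqrt{2m}}\frac{dv}{v-y_*}=\frac{y_*}c+\ln\frac{\sqrt{2m}}c,$$
which proves (\ref{q2}).

For a classical controller, replacing $\omega$ by $\sum_k\sqrt{\omega_k}|k\rangle$ does not change $p(t)$ under any quantum uncertainty. We may therefore take $R=1$.
\end{IEEEproof}

\section{CONCLUSIONS}\label{Sec5}

For a fixed probability of failure below $1/2$ and unrestricted control strength, the longest measurement period that a $D$-level controller can guarantee for a two-level plant is of order $D/\epsilon$. The same holds for a fixed multi-level plant whose sliding subspace has at most half its dimension. A constant coupling to a maximally mixed controller attains this order. For the two-level plant, neither a classical controller nor a controller in a pure state can attain it.

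Several questions remain open. 1) For controllers of low rank that are not mode-preserving, our bounds under classical uncertainties differ by a factor $\ln(2D)$. 2) The sharp constant over all controllers, including its dependence on $p_0$, is not known. 3) A bound on the coupling strength would give a trade-off between strength, dimension and period, and condition (\ref{condition}) describes only one achievable part of it. 4) Our model contains no dissipation between measurements, and it does not let the controller interact with the environment directly.

\section*{Appendix: Proof of (\ref{scalar})}

\begin{IEEEproof}
Put $\bar x=\min\{x,s^2\}$ and $\bar y=\min\{y,s^2\}$. The derivative $\phi_s'$ is continuous on $(0,\infty)$, with $-\phi_s''(v)=1/v$ for $v<s^2$ and $\phi_s''(v)=0$ for $v>s^2$. The left-hand side of (\ref{scalar}) therefore equals $\int_{\bar y}^{\bar x}(x-v)\,dv/v$. If $x\ne\bar x$, then $x>\bar x\ge\bar y$. In all cases the integral is thus at least
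$$\int_{\bar y}^{\bar x}\frac{\bar x-v}v\,dv=\bar x\ln\frac{\bar x}{\bar y}-\bar x+\bar y\ge(\sqrt{\bar x}-\sqrt{\bar y})^2 .$$
The last step uses $\ln(\bar x/\bar y)\ge2(1-\sqrt{\bar y/\bar x})$ for $\bar x>0$, and it is an equality for $\bar x=0$. Finally, $g(x)=(\sqrt{\bar x}-s')_+$, so $|g(x)-g(y)|\le|\sqrt{\bar x}-\sqrt{\bar y}|$.
\end{IEEEproof}

\end{document}
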